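\documentclass[prl,aps,twocolumn,nofootinbib]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bracket}[3]{\langle #1|#2|#3\rangle}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algm}{Algorithm}

\begin{document}

\title{Learning stabilizer states from nearly $n$ copies, a few at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identifying a pure stabilizer state of $n$ qubits takes about $2n$ copies by Bell sampling, and about $n$ copies by an optimal measurement on all copies together. We show that adaptive measurements on boundedly many copies come arbitrarily close to the optimal rate. For each fixed odd $k\ge5$ and large $n$, our algorithm measures at most $k$ copies at a time, uses $kn/(k-4)$ copies in total, and has exponentially small failure probability. If quantum memory may be kept throughout, $n+O(1)$ copies and $O(n\sqrt{\log n})$ qubits suffice for any constant failure probability. Both algorithms run in time $O(n^3)$.
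\end{abstract}

\maketitle

A pure stabilizer state $\ket{\psi}$ of $n$ qubits is described by $\Theta(n^2)$ bits and, unlike a general state, can be identified from few copies. Aaronson and Gottesman showed that one collective measurement on $O(n)$ copies is enough~\cite{ag08}. Montanaro obtained the same scaling by Bell sampling, which measures two copies at a time, takes time $O(n^3)$ and has exponentially small failure probability~\cite{montanaro17}. That algorithm uses $5n+2$ copies. For failure probability $\delta$, this can be reduced to $2n+O(\log(1/\delta))$~\cite{chang26}.

The optimal number of copies is now known. Chang, Caro, Larocca and West proved that it is $n+\log_2(1/\delta)+O(1)$ for $\delta<1/8$~\cite{chang26}, and Hayashi and Lu found the exact optimal success probability~\cite{hayashi26}. The algorithm of~\cite{chang26} acts coherently on all its copies, so it holds $\Omega(n^2)$ qubits, and its running time is $O(n^5)$ for constant $\delta$. Its authors ask whether the leading coefficient one can be reached by measuring a fixed number of copies at once, and whether the depth and workspace can be reduced. To our knowledge, no coefficient below two has been published for measurements on boundedly many copies.

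In other recent work, Bittel, Eisert, Gong, Mele and Schatzki gave an adaptive algorithm which uses $(4+o(1))n$ single-copy measurements for constant $\delta$~\cite{bittel26}. Arunachalam and Schatzki studied learners which keep fewer than $n$ qubits of memory between copies~\cite{as26}.

We prove two results. In both, copies are requested one at a time, and the qubit count includes any copies being held.

\begin{thm}
\label{thm:block}
Let $k\ge5$ be odd and let $n\ge500k^2$. An unknown pure stabilizer state of $n$ qubits can be identified from at most
\[ \frac{k}{k-4}\,n \]
copies, with failure probability at most $2e^{-n/(30k^3)}$. The algorithm makes adaptively chosen measurements on at most $k$ copies at a time, and keeps only classical information between them. It runs in time $O(n^3)$ on $O(n\sqrt{\log k})$ qubits.
\end{thm}

\begin{thm}
\label{thm:stream}
Let $2^{-n}\le\delta\le1/2$. An unknown pure stabilizer state of $n$ qubits can be identified from $n+O(\log(1/\delta))$ copies, with failure probability at most $\delta$, in time $O(n^3)$. The algorithm uses $O(n\sqrt{\log(n/\delta)})$ qubits, which stay coherent from one copy to the next.
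\end{thm}

All implied constants are absolute. For fixed $k$, Theorem~\ref{thm:block} retains the cubic time, linear number of qubits and exponentially small error of~\cite{montanaro17}, while its leading coefficient can be made as close as desired to the optimum. It gives $n+o(n)$ copies if $k$ tends to infinity, however slowly. This answers the first question of~\cite{chang26} up to an arbitrarily small loss in the coefficient. The proof also shows that $k=7$ already beats Bell sampling, with $1.75n$ copies for large $n$. For constant $\delta$, Theorem~\ref{thm:stream} is within $O(1)$ copies of optimal. Unlike Bell sampling, both algorithms use non-Clifford gates.

We build on several earlier ideas. Shrinking the support of $\ket{\psi}$ by adaptively chosen Clifford circuits is the strategy of~\cite{bittel26}, where each step removes at most one dimension. Compressing many copies to a Gram matrix and then Fourier sampling is the method of~\cite{chang26}, and follows the approach to pretty good measurements of Bacon, Childs and van Dam~\cite{bcd05}. Measuring part of a Fourier transform early goes back to Griffiths and Niu~\cite{gn96}. We add two ingredients. First, $k$ copies determine the quadratic part of the phase of $\ket{\psi}$ on a random $(k-1)$-dimensional subspace, up to an error of constant expected rank, and such an error costs only a constant number of dimensions. Second, this measurement can be performed while storing only $O(\sqrt{\log k})$ vectors of that subspace coherently.

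\subsection{Preliminaries}

Logarithms are base 2 and vector spaces are over $\F_2$. Time counts arbitrary one- and two-qubit gates, one-qubit measurements and classical arithmetic operations. Measured qubits may be reused. Our algorithms output a Clifford circuit that prepares $\ket{\psi}$.

The amplitudes of a stabilizer state are supported on an affine subspace, where they are proportional to $i^{l(x)}(-1)^{q(x)}$ for polynomials $l,q:\F_2^n\to\{0,1\}$ of degrees at most 1 and 2~\cite{dehaene03,vdn10}. Call the state \emph{real} if its amplitudes are real up to an overall phase. In that case $l$ is constant on the support, so we can write
\begin{equation}
\label{eq:real}
\ket{\psi}=2^{-d/2}\sum_{x\in a+V}(-1)^{q(x)}\ket{x}
\end{equation}
for a subspace $V$ of dimension $d$. We call $d$ the \emph{dimension} of the state. The expression
\[ B(u,v)=q(x)+q(x+u)+q(x+v)+q(x+u+v) \]
does not depend on $x$, and defines an alternating bilinear form on $V$. The Walsh--Hadamard transform of $(-1)^q$ on a space where this form has rank $\rho$ has exactly $2^\rho$ nonzero coefficients~\cite[Ch.~15]{ms77}. In particular, $H^{\otimes n}\ket{\psi}$ has dimension $n-d+\rank B$.

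\emph{Bell sampling} measures corresponding qubits of two copies in the Bell basis. We use two facts from~\cite{montanaro17}, where $\ket{\psi^*}$ denotes the complex conjugate of $\ket{\psi}$. The outcome is an $n$-qubit Pauli matrix $P$, obtained with probability $2^{-n}|\bracket{\psi}{P}{\psi^*}|^2$. Also, if $\ket{\psi}$ is a stabilizer state then $\ket{\psi^*}\propto Q\ket{\psi}$ for some Pauli matrix $Q$.

\begin{lem}
\label{lem:real}
From one Bell sample of a stabilizer state $\ket{\psi}$, one can compute a Clifford circuit $C$ of $O(n)$ gates such that $C\ket{\psi}$ is real.
\end{lem}

\begin{proof}
The outcome $P$ satisfies $\bracket{\psi}{PQ}{\psi}\ne0$. A stabilizer state is an eigenvector of any Pauli matrix with nonzero expectation, so $\ket{\psi^*}\propto P\ket{\psi}$. The number of $Y$ factors in $P$ is even, since otherwise $P$ would be antisymmetric and $\bracket{\psi}{P}{\psi^*}$ would vanish. With $S=\mathrm{diag}(1,i)$ we have $Z=S^TS$, $X=(SH)^T(SH)$ and
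\[ Y\otimes Y=-\mathrm{CNOT}^T(X\otimes Z)\,\mathrm{CNOT}. \]
Pairing up the $Y$ factors therefore gives a circuit $C$ with $C^TC=\pm P$. Then $C^*\ket{\psi^*}\propto C^*C^TC\ket{\psi}=C\ket{\psi}$.
\end{proof}

The next lemma turns an estimate of $B$ on a subspace into a reduction of $d$. The estimate need not be correct, and we need not know its error.

\begin{lem}
\label{lem:update}
Let $\ket{\psi}$ be as in~(\ref{eq:real}). Given an $m$-dimensional subspace $U\subseteq V$ and an alternating form $\widehat B$ on $U$, one can compute in time $O(m^2n)$ a Clifford circuit of $O(mn)$ gates which maps $\ket{\psi}$ to a real stabilizer state of dimension
\[ d-m+\rank(\widehat B+B|_U). \]
\end{lem}

\begin{proof}
Use CNOT gates to map $U$ to the span of the first $m$ standard basis vectors $e_1,\dots,e_m$. The support becomes $\F_2^m\times A$, where $|A|=2^{d-m}$. Apply a controlled-$Z$ gate to each pair $i<j\le m$ with $\widehat B(e_i,e_j)=1$. For each fixed $z\in A$, the phase is now a quadratic function of the first $m$ bits with alternating form $E=\widehat B+B|_U$. Applying $H$ to these $m$ qubits leaves $2^{\rank E}$ nonzero amplitudes for each $z$. All the gates used are real.
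\end{proof}

The case $m=1$ is the step of~\cite{bittel26}, specialized to real states. Measure two copies in the computational basis and add the outcomes, obtaining a uniformly random $y\in V$. If $y\ne0$, apply Lemma~\ref{lem:update} with $U=\spn\{y\}$ and $\widehat B=0$. We call this a \emph{difference step}. While $d>0$, it reduces $d$ by one with probability at least $1/2$. By Hoeffding's inequality, if initially $d\le J/4$, then
\begin{equation}
\label{eq:cleanup}
\Pr[d>0\text{ after $J$ difference steps}]\le e^{-J/8}.
\end{equation}

Finally, let $\Lambda^2U$ be the exterior square of $U$. We view $M\in\Lambda^2U$ as an alternating form on the dual space $U^*$, via $(u\wedge v)(g,h)=g(u)h(v)+g(v)h(u)$. In a basis, $M$ is a symmetric matrix with zero diagonal. Its \emph{corank} is $\dim U-\rank M$. For $W\subseteq U$, we write $M/W\in\Lambda^2(U/W)$ for the restriction of $M$ to functionals that vanish on $W$. An alternating form $E$ on $U$ pairs with $\Lambda^2U$ by $\pair{E}{u\wedge v}=E(u,v)$. The functions $M\mapsto(-1)^{\pair{E}{M}}$ are the characters of $\Lambda^2U$, and we call the corresponding basis the Fourier basis.

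\section{Learning the phase on a subspace}

Throughout this section $\ket{\psi}$ is as in~(\ref{eq:real}). On three copies, use CNOT gates to apply the invertible map
\[ (x_1,x_2,x_3)\mapsto(x_1+x_2+x_3,\ x_1+x_2,\ x_1+x_3). \]
If the image is $(x,u,v)$, then $q(x_1)+q(x_2)+q(x_3)=q(x)+B(u,v)$. The result is therefore $\ket{\psi}\ket{B}$, where
\[ \ket{B}=2^{-d}\sum_{u,v\in V}(-1)^{B(u,v)}\ket{u,v}. \]
The first register can be used again, so $2r+1$ copies of $\ket{\psi}$ yield $r$ copies of $\ket{B}$, one after another.

The phases in $\ket{B}^{\otimes r}$ depend only on $M=\sum_iu_i\wedge v_i$. If these $2r$ vectors form a basis of a subspace $U$, then $M$ is nondegenerate in $\Lambda^2U$. This leads us to the state
\[ \ket{\Phi_U}\propto\sum_{\substack{M\in\Lambda^2U\\ \text{nondegenerate}}}(-1)^{\pair{B}{M}}\ket{M}. \]
We first analyze its measurement, and then show how to implement it.

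\begin{lem}
\label{lem:rank}
Let $U\subseteq V$ have dimension $m=2r$, and let $\widehat B$ be the outcome of measuring $\ket{\Phi_U}$ in the Fourier basis. Then $\widehat B+B|_U$ has rank $2j$ with probability
\begin{equation}
\label{eq:pi}
\pi_j=2^{-j}\binom{r}{j}_{\!1/4}\ \prod_{i=1}^{r-j}(1-2^{1-2i}),
\end{equation}
where $\binom rj_z=\prod_{i=1}^j(1-z^{r-i+1})/(1-z^i)$. The expected rank is less than $2.4$, and the rank is at least $2j$ with probability at most $3\cdot2^{-j}$.
\end{lem}

\begin{proof}
The number of alternating forms of rank $2j$ on $U$ is~\cite[Ch.~15]{ms77}
\[ \nu_j=\prod_{i=1}^j\frac{4^{i-1}(2^{m-2i+2}-1)(2^{m-2i+1}-1)}{4^i-1}. \]
In particular, the fraction that are nondegenerate is
\begin{equation}
\label{eq:p}
p=\prod_{i=1}^r(1-2^{1-2i})\ge\frac13.
\end{equation}
The outcome $B|_U+E$ has probability $p\lambda^2$, where $\lambda$ is the mean of $(-1)^{\pair{E}{M}}$ over nondegenerate $M$. These means are normalized eigenvalues of the association scheme of alternating forms~\cite{dg75}; we compute them directly.

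If $E$ has rank $2j$, choose a basis in which $\pair{E}{M}=M_{12}+M_{34}+\dots+M_{2j-1,2j}$, and write $\lambda=\lambda_{m,j}$. Let $M'$ be $M$ without its first row and column. Then $M$ is nondegenerate exactly when the kernel of $M'$ is spanned by one nonzero vector $z=(z_2,\dots,z_m)$ and $\sum_iM_{1i}z_i=1$. By symmetry, $z$ is uniform among nonzero vectors. Given $M'$, the bit $M_{12}$ is unbiased unless $z=e_2$. In that case $M_{12}=1$, and the last $m-2$ rows and columns form a uniformly random nondegenerate alternating matrix. Hence $\lambda_{m,0}=1$ and
\[ \lambda_{m,j}=-\frac{\lambda_{m-2,j-1}}{2^{m-1}-1}\qquad(j\ge1). \]
It follows that
\[ \pi_j=p\,\nu_j\lambda_{m,j}^2=p\prod_{i=1}^j\frac{4^{i-1}}{4^i-1}\cdot\frac{2^{m-2i+2}-1}{2^{m-2i+1}-1}, \]
which rearranges to~(\ref{eq:pi}). Since $\prod_{i\ge1}(1-4^{-i})\ge2/3$, we have $\pi_j\le\frac32\cdot2^{-j}$, giving the tail bound.

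For the mean, toss a coin $r$ times, where the probability of heads is $2^{-2f-1}$ once $f$ tails have occurred. The coefficient $\binom rj_z$ is the sum of all monomials of degree $j$ in the quantities $1,z,\dots,z^{r-j}$. Thus~(\ref{eq:pi}) is the probability of exactly $j$ heads. The expected number of heads seen while the number of tails is $f$ is at most $1/(2^{2f+1}-1)$. The expected rank is therefore at most $2(1+\frac17+\frac1{31}+\frac1{127}+\cdots)<2.4$.
\end{proof}

Storing $U$ in superposition would take about $mn$ qubits. We avoid this by measuring vectors of $U$ while further copies are still arriving. The number of vectors that must remain unmeasured is governed by the corank of a random alternating matrix, which has a Gaussian tail.

\begin{lem}
\label{lem:measure}
Let $2\le m\le n$ be even and let $0<\eta\le1/2$. There is a measurement with the following behavior on $m+1$ copies of any state~(\ref{eq:real}). It aborts with probability at most $2^{m-d}$. Otherwise it returns an $m$-dimensional subspace $U\subseteq V$ and an alternating form $\widehat B$ on $U$. Conditioned on not aborting, the distribution of $\rank(\widehat B+B|_U)$ is within total variation distance $\eta$ of that in Lemma~\ref{lem:rank}. The measurement uses $O(Kn)$ qubits and time $O(m(n^2+K^2n))$, where $K=O(\sqrt{\log(m/\eta)})$.
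\end{lem}

\begin{proof}
Let $K$ be the least positive integer with $24m\,2^{-K(K-1)/2}\le\eta^2$, or $m$ if that is smaller. We first describe the measurement without regard to space.

\emph{Configurations.} A configuration at stage $(t,j)$ is a tuple $\gamma=(U,M,W_1,\dots,W_j)$, where $U\subseteq V$ has even dimension $t$, $M\in\Lambda^2U$ is nondegenerate, and
\[ 0=W_0\subset W_1\subset\dots\subset W_j\subseteq U,\qquad\dim W_i=i. \]
We call this chain of subspaces a flag. The \emph{path} of $\gamma$ is $(c_0,\dots,c_j)$, where $c_i$ is the corank of $M/W_i$. Thus $c_0=0$.

Put $w=t-j$ and $c=c_j$. Choosing $W_{j+1}$ amounts to choosing a nonzero $y\in U/W_j$, and restricts $M/W_j$ to the hyperplane of functionals vanishing on $y$. This hyperplane contains the radical exactly when $y$ is in the column space of $M/W_j$. The rank then drops by two, and otherwise it is unchanged. So
\begin{equation}
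\label{eq:counts}
c_{j+1}=\begin{cases}c+1&\text{for $2^{w-c}-1$ choices of $y$,}\\ c-1&\text{for $2^w-2^{w-c}$ choices of $y$.}\end{cases}
\end{equation}
Consequently, the path of a uniformly random configuration at stage $(m,m)$ is a Markov chain. From $c_j=c$ it steps up with probability
\[ a_j(c)=\frac{2^{m-j-c}-1}{2^{m-j}-1}, \]
and otherwise steps down. Call this the \emph{free walk}. The \emph{capped walk} is the same, except that it always steps down from height $K$.

We maintain a state of the form
\begin{equation}
\label{eq:inv}
\sum_\gamma\sqrt{\mu(\gamma)}\,(-1)^{\pair{B}{M}}\ket{\gamma},
\end{equation}
where $\mu(\gamma)$ depends only on the path of $\gamma$, and the path is distributed under $\mu$ as the first $j$ steps of the capped walk. Start at stage $(0,0)$. While $j<m$, \emph{absorb} if $t<m$ and $w<K$, and \emph{release} otherwise. These operations are defined next. The schedule keeps $w\le K+1$ and ends at stage $(m,m)$.

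\emph{Release: $(t,j)\to(t,j+1)$.} Controlled on $U$, $W_j$ and $M/W_j$, prepare a superposition of the choices of $W_{j+1}$ with nonnegative amplitudes. Make it uniform within each class in~(\ref{eq:counts}), and give the two classes the probabilities prescribed by the capped walk.

Every class that receives positive probability is nonempty. A down step is requested only if $c\ge1$, because $a_j(0)=1$. An up step needs $w>c$. If $t<m$ this follows from $w\ge K>c$, and if $t=m$ it follows from $a_j(c)>0$. The class sizes depend only on $w$ and $c$, so the form~(\ref{eq:inv}) is preserved.

\emph{Absorb: $(t,j)\to(t+2,j)$.} Take a fresh copy of $\ket{B}$, with registers $u,v$. Measure whether $u$ and $v$ are linearly independent modulo $U$, and abort if not. The abort probability is the same for every configuration, and is at most $2^{t-d}+2^{t+1-d}$. These bounds sum to less than $2^{m-d}$ over $t=0,2,\dots,m-2$.

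If the test passes, replace $(U,M,u,v)$ by $(U',M',g,h)$, where
\[ U'=U\oplus\spn\{u,v\},\qquad M'=M+u\wedge v, \]
and $g,h$ are the functionals on $U'$ that vanish on $U$ and satisfy $g(u)=h(v)=1$, $g(v)=h(u)=0$. Keep the flag. This is a bijection onto the set of configurations at stage $(t+2,j)$ equipped with a pair
\begin{equation}
\label{eq:gh}
g,h\in(U'/W_j)^*,\qquad M'(g,h)=1.
\end{equation}
Indeed, given such a pair, set $u=M'(\cdot,h)$, $v=M'(\cdot,g)$ and $U=\ker g\cap\ker h\supseteq W_j$. Then $u,v$ are dual to $g,h$. The form $M=M'+u\wedge v$ has $g,h$ in its radical, so it lies in $\Lambda^2U$. It is nondegenerate there, since $M'$ is the direct sum of $M$ and $u\wedge v$.

In the same way, $M'/W_i$ is the direct sum of $M/W_i$ and $u\wedge v$ for each $i\le j$, so the path is unchanged. The new phase is $(-1)^{\pair{B}{M'}}$. The amplitude thus does not depend on $(g,h)$, and these registers hold the uniform superposition over the set~(\ref{eq:gh}). Erase them by reversing the preparation of that superposition, controlled on $U'$, $W_j$ and $M'/W_j$. The size of the set depends only on $t-j$ and $c_j$, so the state again has the form~(\ref{eq:inv}).

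\emph{Output.} At stage $(m,m)$, measure the flag, which includes $U=W_m$, and measure $M$ in the Fourier basis. We have used $m/2$ copies of $\ket{B}$, hence $m+1$ copies of $\ket{\psi}$.

Compare~(\ref{eq:inv}) with the state in which $\mu$ is uniform. For that state, measuring the flag leaves $\ket{\Phi_U}$, so Lemma~\ref{lem:rank} applies exactly. Let $\beta$ be the probability that the free walk reaches $K$. The two states have the same phases, and they have the same amplitudes on configurations whose paths stay below $K$. Their inner product is at least $1-\beta$, so their trace distance is at most $\sqrt{2\beta}$.

If $K=m$ then $\beta=0$, since $c_i\le\min\{i,m-i\}$. Otherwise, by symmetry we may compute $\beta$ with a fixed flag and a uniformly random nondegenerate $M$. A uniformly random alternating form in dimension $s\ge K$ has a given $K$-dimensional subspace in its radical with probability $2^{-K(s-K)-K(K-1)/2}$. There are fewer than $4\cdot2^{K(s-K)}$ such subspaces. If $M$ is uniform then so is each $M/W_i$, and by~(\ref{eq:p}) conditioning on nondegeneracy of $M$ multiplies probabilities by at most 3. A union bound over $i$ gives
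\[ \beta\le12m\,2^{-K(K-1)/2}\le\eta^2/2. \]
This proves the claim about the output distribution.

\emph{Measuring early.} Once created, the register $W_j$ is used only as a control, so it can be measured immediately. For $N\in\Lambda^2U$, let $T_N$ be the shift $\ket{M}\mapsto\ket{M+N}$. The final Fourier measurement is the joint measurement of these commuting operators, and outcome $\widehat B$ corresponds to eigenvalues $(-1)^{\pair{\widehat B}{N}}$.

If $N\in\Lambda^2W_j$, then $T_N$ commutes with everything done after $W_j$ is created. To see this, note that the absorption bijection is defined by the same formulas for degenerate $M$, and sends $(U,M+N,u,v)$ to $(U',M'+N,g,h)$. The independence tests do not involve $M$. The controlled preparations and erasures, extended arbitrarily to unused control values, depend on $M$ only through $M/W_i$ with $i\ge j$, which $T_N$ does not change. We may therefore measure $\widehat B|_{W_j}$ as soon as $W_j$ is known, without changing the joint distribution of the outcomes.

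\emph{Space and time.} Maintain classically known coordinates in which $W_j=\spn\{e_1,\dots,e_j\}$. Let $b_1,\dots,b_w$ be the reduced echelon basis of $U\cap\spn\{e_{j+1},\dots,e_n\}$. There is a unique expansion
\begin{equation}
\label{eq:store}
M=N+\sum_{i=1}^w s_i\wedge b_i+\sum_{i<i'}\overline M_{ii'}\,b_i\wedge b_{i'}
\end{equation}
with $N\in\Lambda^2W_j$ and $s_i\in W_j$. The matrix $\overline M$ represents $M/W_j$. After the early measurements, the register $N$ is unentangled, in the known state proportional to $\sum_N(-1)^{\pair{\widehat B}{N}}\ket{N}$. We do not store it: adding $N'$ to it is the same as applying the phase $(-1)^{\pair{\widehat B}{N'}}$. The remaining data $(b_i,s_i,\overline M)$ occupy $O(Kn)$ qubits.

To absorb, put $u,v$ into the current coordinates. Split them as $u=u'+u''$ and $v=v'+v''$, where $u',v'$ are their components in $W_j$, and apply the phase $(-1)^{\widehat B(u',v')}$. This takes $O(n^2)$ gates. Append $u'',v''$ to the $b_i$, append $v',u'$ to the $s_i$, and append a nondegenerate $2\times2$ block to $\overline M$. Then return to echelon form, transforming the $s_i$, $\overline M$, $g$ and $h$ accordingly.

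This map on the stored data, its inverse given after~(\ref{eq:gh}), and the independence test are all Gaussian eliminations on $O(K)$ vectors of length $n$. Each can be done reversibly with $O(K^2n)$ gates and $O(Kn)$ workspace, by performing row operations in place and recording the pivots and the $O(K^2)$ multipliers. Computing the inverse lets us erase the old data~\cite{bennett73}.

To release, prepare the coefficients of $y$ in the basis $b_i$ and compute the vector $y$. Erase the coefficients, which are the pivot entries of $y$, and measure $y$. Change the last $n-j$ coordinates so that $y=e_{j+1}$, using $O(n)$ CNOT gates per stored vector. Another reversible elimination restores the expansion~(\ref{eq:store}) for $j+1$. It leaves $j$ extra qubits, holding the coefficients of $e_i\wedge e_{j+1}$ for $i\le j$. Measuring these in the Hadamard basis gives the new entries $\widehat B(e_i,e_{j+1})$.

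It remains to implement the two controlled preparations. Reversibly compute a basis in which $\overline M$ is a standard nondegenerate block of size $w-c$ followed by zeros, using $O(K^3)$ gates and $O(K^2)$ workspace. In this basis the two classes in~(\ref{eq:counts}) are the nonzero strings whose last $c$ bits are zero, and those whose last $c$ bits are not all zero. The set~(\ref{eq:gh}) consists of the $g$ whose first $w-c$ bits are not all zero, together with the $h$ satisfying one linear equation. A uniform superposition of the nonzero strings of a given length is prepared by a cascade of controlled rotations. So both states can be prepared exactly within the same bounds, after which we change basis back and uncompute the workspace.

There are $m$ releases and $m/2$ absorptions, and $K\le n$. The stated costs follow.
\end{proof}

\section{Learning stabilizer states}

Algorithm~\ref{alg:main} combines these steps. It builds a Clifford circuit $C$ which is intended to map $\ket{\psi}$ to a computational basis state. After step 1 the state $C\ket{\psi}$ is always real, and after step 2 its dimension $d$ never increases. The output is correct whenever $d=0$ at step 5. The random circuit in step 2 is needed only for Theorem~\ref{thm:stream}; a random Clifford circuit serves a similar purpose in~\cite{chang26}.

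\begin{figure}[h]
\noindent\framebox{\begin{minipage}{8cm}
\begin{algm}[Parameters $m,\eta,R,J$]
\label{alg:main}
\mbox{}
\begin{enumerate}
\item Take one Bell sample, and let $C$ be the circuit of Lemma~\ref{lem:real}.
\item For each pair of qubits independently, append a controlled-$Z$ gate to $C$ with probability $1/2$. Then append $H^{\otimes n}$.
\item Perform $R$ rounds of the following:
\begin{enumerate}
\item Apply the measurement of Lemma~\ref{lem:measure} to $m+1$ copies of $C\ket{\psi}$.
\item Unless it aborts, append to $C$ the circuit that Lemma~\ref{lem:update} gives for its outcome.
\end{enumerate}
\item Perform $J$ difference steps on $C\ket{\psi}$, updating $C$ after each.
\item Measure $C\ket{\psi}$ in the computational basis, with outcome $x$. Output a circuit preparing $C^\dag\ket{x}$.
\end{enumerate}
\end{algm}
\end{minipage}}
\end{figure}

The algorithm uses at most $(m+1)R+2J+3$ copies. In both applications below, $mR$, $J$ and $K^2$ are $O(n)$. Then $C$ has $O(n^2)$ gates and is applied to $O(n)$ copies, so by Lemmas~\ref{lem:update} and~\ref{lem:measure} the total time is $O(n^3)$. The number of qubits is $O(n\sqrt{\log(m/\eta)})$.

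\begin{proof}[Proof of Theorem~\ref{thm:block}]
Take $m=k-1$, $\eta=1/(10m)$,
\[ R=\left\lceil\frac{n}{m-2.9}\right\rceil,\qquad J=\left\lfloor\frac{n}{40k}\right\rfloor. \]
Each round is a measurement on at most $k$ fresh copies with a classical outcome, and the other steps use at most two copies at a time. Since $k+3\le n/(20k)$, the number of copies is at most
\[ \frac{kn}{k-3.9}+\frac{n}{10k}\le\frac{kn}{k-4}. \]

Let $d_*=m+\lceil\log(10m)\rceil\le3k$. Let $G_i$ be the decrease in $d$ during round $i$ if that round starts with $d\ge d_*$, and let $G_i=m$ otherwise. Then $0\le G_i\le m$. By Lemmas~\ref{lem:update}--\ref{lem:measure}, the expectation of $G_i$ given all earlier outcomes is at least
\[ m-2.4-m\eta-m2^{m-d_*}\ge m-2.6. \]
If $d\ge d_*$ still holds after the last round, then $\sum_iG_i\le n\le R(m-2.9)$. By the Azuma--Hoeffding inequality, this has probability at most
\[ \exp\!\left(-2(0.3)^2R/m^2\right)\le e^{-0.18n/k^3}. \]
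Otherwise step 4 starts with $d\le3k\le J/4$, because $n\ge500k^2$. By~(\ref{eq:cleanup}), it fails to reach $d=0$ with probability at most $e^{-J/8}\le e^{-n/(640k)}$. For $k\ge5$, each of these two failure bounds is at most $e^{-n/(30k^3)}$.
\end{proof}

For small $k$ it is better to use the exact mean of~(\ref{eq:pi}). When $k=7$ we have $(\pi_0,\pi_1,\pi_2,\pi_3)=(217,147,84,64)/512$, so the expected rank is $507/256<1.981$. Taking $\eta=10^{-3}$ and $d_*=20$ makes the expected gain per round at least $4.012$. The same proof with $R=\lceil n/4.01\rceil$ and $J=\lfloor n/1000\rfloor$ then uses at most $1.75n$ copies for large $n$, with failure probability $e^{-\Omega(n)}$.

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Put $\ell=\lceil\log(9/\delta)\rceil$. Take $R=1$, $\eta=2^{-\ell}$ and $J=16\ell$, and let $m$ be the largest even integer not exceeding $n-2\ell$. The number of copies is $n+O(\ell)$. If $m<2$, omit step 3; then $d\le n\le4\ell$ and~(\ref{eq:cleanup}) finishes the proof. So assume $m\ge2$.

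The controlled-$Z$ gates in step 2 make $B$ a uniformly random alternating form on $V$. Each nonzero vector of $V$ lies in its radical with probability $2^{1-\dim V}$, so the radical has expected size less than 3. After $H^{\otimes n}$, the dimension of the state is $n$ minus the dimension of this radical. By Markov's inequality, step 3 starts with $d\ge n-\ell$ except with probability $3\cdot2^{-\ell}$.

In that case the measurement aborts with probability at most $2^{-\ell}$. If it does not abort, its error has rank at least $2\ell$ with probability at most $3\cdot2^{-\ell}+\eta=4\cdot2^{-\ell}$. Outside these events, step 4 starts with
\[ d\le n-m+2\ell-1\le4\ell=J/4, \]
and by~(\ref{eq:cleanup}) it fails with probability at most $e^{-2\ell}\le2^{-\ell}$. The total failure probability is at most $9\cdot2^{-\ell}\le\delta$.
\end{proof}

The state $\ket{B}$ also shows where the factor of two is gained. Measuring its first register and Fourier sampling its second gives a vector $u$ together with the functional $B(u,\cdot)$ on all of $V$. This is essentially a step of Bell sampling, or of R\"otteler's algorithm for quadratic functions~\cite{roetteler09}, and it removes one dimension at the cost of two copies. Algorithm~\ref{alg:main} estimates $B$ only between the sampled vectors, which lets both registers contribute a dimension.

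We have not proved that the overhead $O(n/k)$ in Theorem~\ref{thm:block}, or the number of qubits in Theorem~\ref{thm:stream}, is optimal. In particular, we do not know whether some fixed $k$ allows $n+o(n)$ copies, or whether adaptive two-copy measurements can achieve a coefficient below two.

\begin{thebibliography}{99}

\bibitem{ag08} S.~Aaronson and D.~Gottesman. Identifying stabilizer states. Talk at the Perimeter Institute, 2008.

\bibitem{montanaro17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

\bibitem{chang26} R.~Chang, M.~C.~Caro, M.~Larocca and M.~West. Sample-optimal learning of stabilizer states. arXiv:2609.10974, 2026.

\bibitem{hayashi26} M.~Hayashi and Y.~Lu. Exact critical curve for uniform stabilizer-state identification. arXiv:2610.00266, 2026.

\bibitem{bittel26} L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele and L.~Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.

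\bibitem{as26} S.~Arunachalam and L.~Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444, 2026.

\bibitem{bcd05} D.~Bacon, A.~M.~Childs and W.~van Dam. From optimal measurement to efficient quantum algorithms for the hidden subgroup problem over semidirect product groups. In \emph{Proc.\ 46th FOCS}, pages 469--478, 2005.

\bibitem{gn96} R.~B.~Griffiths and C.-S.~Niu. Semiclassical Fourier transform for quantum computation. \emph{Phys.\ Rev.\ Lett.}, 76:3228, 1996.

\bibitem{dehaene03} J.~Dehaene and B.~De Moor. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). \emph{Phys.\ Rev.\ A}, 68:042318, 2003.

\bibitem{vdn10} M.~Van den Nest. Classical simulation of quantum computation, the Gottesman--Knill theorem, and slightly beyond. \emph{Quantum Inf.\ Comput.}, 10:258--271, 2010.

\bibitem{ms77} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

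\bibitem{dg75} P.~Delsarte and J.-M.~Goethals. Alternating bilinear forms over GF($q$). \emph{J.\ Combin.\ Theory Ser.\ A}, 19:26--50, 1975.

\bibitem{bennett73} C.~H.~Bennett. Logical reversibility of computation. \emph{IBM J.\ Res.\ Dev.}, 17:525--532, 1973.

\bibitem{roetteler09} M.~R\"otteler. Quantum algorithms to solve the hidden shift problem for quadratics and for functions of large Gowers norm. arXiv:0911.4724, 2009.

\end{thebibliography}

\end{document}
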